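\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\bna}{\beta_{\mathrm{na}}}
\newcommand{\bad}{\beta_{\mathrm{ad}}}

\begin{document}

\title{Exact Fairness Thresholds for Adversarial Scheduling in Pavlov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Agents on a finite connected graph with at least three nodes play Prisoner's Dilemma with their neighbors and follow the win-stay lose-shift rule. Random scheduling leads almost surely to universal cooperation. Istrate, Marathe and Ravi asked when this survives a fair adversarial scheduler, and answered the question for some graphs and schedulers. We answer it for every such graph and every worst-case fairness bound $b$.
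\begin{itemize}
\item Suppose that the scheduler picks one player, whose partner is a random neighbor. A boundedly fair adaptive scheduler can prevent cooperation if and only if the graph is a triangle, or has a node $v$ each of whose neighbors is adjacent to a leaf other than $v$.
\item For adaptive and for nonadaptive schedulers of this kind we determine the least $b$ that suffices. It is always $2$, $3$, $4$ or $\infty$.
\item Suppose that the scheduler picks both players by repeating a permutation of the edges. Cooperation emerges for all permutations and initial states if and only if the graph is a tree with an even number of independent sets of each positive size. This solves an open problem of the same authors.
\end{itemize}
\end{abstract}

\section{Introduction}

Convergence theorems for games on networks usually assume that agents are activated at random. Istrate, Marathe and Ravi \cite{IMR08,IMR12} proposed to test such theorems by handing the activation order to an adversary who is only required to be fair. Their case study was the Iterated Prisoner's Dilemma with the win-stay lose-shift, or Pavlov, rule.

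Their main positive result concerns an adversary who chooses one of the two players. If it repeats a fixed permutation, cooperation emerges on every graph without isolated nodes. If it is adaptive and boundedly fair, cooperation emerges on almost every random graph above the connectivity threshold, but can fail on stars and on the triangle. Their main negative result is that an adversary who chooses both players succeeds on a large class of graphs, even with a fixed permutation of the edges. The path on six nodes is an exception, and they left open the problem of finding all exceptions.

In this paper we replace both results by necessary and sufficient conditions. Against an adversary who chooses one player, everything is decided by the position of the leaves, with the triangle as the only exception. Against a permutation of the edges, the answer is given by the independence polynomial modulo $2$.

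\section{Preliminaries}

Throughout, $G=(V,E)$ is a finite, simple, connected graph with $n\ge3$ nodes. We write $L_n$ for the path on $n$ nodes. A {\bf leaf} is a node of degree one in $G$, and a {\bf cherry} is a pair of leaves with a common neighbor.

\subsection{The model}

Each node $v$ has a label $x_v\in\FF$, where $0$ means cooperation and $1$ means defection. When the edge $uv$ is {\em played}, both $x_u$ and $x_v$ are replaced by $x_u+x_v$. We often identify a configuration with its set of nodes labeled $1$. The system {\em stabilizes} if it reaches the all-zero configuration $\zero$, which is absorbing. If an edge is played twice, and no other edge touches its endpoints in between, then both endpoints end with label $0$.

\subsection{Schedulers}

An {\em edge scheduler} chooses the edge played at each step. A {\em node scheduler} chooses a node, which then {\em moves}: it plays with a uniformly random neighbor. An {\em adaptive} scheduler sees the history. A {\em nonadaptive} one fixes its whole sequence in advance, knowing $G$ and the initial configuration. A scheduler {\em precludes} stabilization if, from some initial configuration, no run reaches $\zero$.

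\begin{definition}
An infinite sequence over a finite set is {\em $b$-fair} if every contiguous segment that omits some element contains each element at most $b$ times. A scheduler is $b$-fair if every sequence it can produce is $b$-fair.
\end{definition}

This is the worst-case fairness of \cite{IMR08}, with the bound also imposed before the first occurrence of an element. The $1$-fair sequences are the periodic repetitions of a permutation.

\begin{definition}
The {\em adaptive threshold} $\bad(G)$ is the least $b$ such that, for some $b$-fair adaptive node scheduler and some initial configuration, the probability of stabilization is less than $1$. It is $\infty$ if there is no such $b$. The {\em nonadaptive threshold} $\bna(G)\ge\bad(G)$ is defined in the same way.
\end{definition}

\subsection{Overview of results}

Let $N(v)$ be the set of neighbors of $v$, and put
\[
\sigma(G)=\max_{v\in V}\ \min_{u\in N(v)}\ \#\{\text{leaves adjacent to $u$, other than $v$}\}.
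\]
Thus $\sigma(G)\ge1$ means that for some $v$, every neighbor of $v$ is adjacent to a leaf other than $v$. If some node is adjacent to $k\ge1$ leaves, then $\sigma(G)\ge k-1$.

\begin{itemize}
\item For node schedulers, Theorems~\ref{thm:na} and~\ref{thm:ad} give the following values. At a finite threshold the scheduler succeeds with certainty.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Class of graphs & $\ \bna\ $ & $\ \bad\ $ & Example\\ \hline\hline
$\sigma\ge2$ & $2$ & $2$ & $K_{1,3}$\\
$\sigma=1$, with a cherry & $3$ & $2$ & $L_3$\\
$\sigma=1$, without a cherry & $4$ & $4$ & $L_5$\\
the triangle & $\infty$ & $2$ & $K_3$\\
$\sigma=0$, not the triangle & $\infty$ & $\infty$ & $K_{2,m}$, $m\ge2$\\ \hline
\end{tabular}
\end{center}
\item For edge schedulers, Theorem~\ref{thm:edge} identifies the graphs that stabilize under every $1$-fair schedule. They are trees. They include the paths $L_{2^k-2}$, and they exist on $n$ nodes exactly when $n\equiv2\pmod4$.
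\end{itemize}

\subsection{Related work}

Under uniformly random edge selection, Dyer et al.\ \cite{DGG02} proved that stabilization takes $O(n\log n)$ steps on the cycle and exponentially many on the complete graph. Mossel and Roch \cite{MR07} found slow convergence on certain trees and expanders, and Dyer and Mohanaraj \cite{DM11} treated a randomized variant of the rule on the cycle. Jaggard et al.\ \cite{JLSW17} give general nonconvergence results for asynchronous game dynamics.

The closest work is \cite{IMR08} and its journal version \cite{IMR12}. We know of no later improvement of its theorems on adversarial schedulers. It establishes the following facts.
\begin{description}
\item[(F1)] Under every $1$-fair node scheduler, $G$ stabilizes with probability $1$ from every configuration \cite[Section 5]{IMR08}.
\item[(F2)] A $2$-fair adaptive node scheduler precludes stabilization on $K_3$ \cite[Section 6]{IMR08}.
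\item[(F3)] A $2$-fair edge scheduler precludes stabilization on every $G$ \cite[Section 4]{IMR08}.
\end{description}
Our proofs use (F1) and (F2). Because of (F3), only $b=1$ remains to be settled for edge schedulers.

The same paper shows that $\bad(G)=\infty$ for graphs with a perfect matching, for $L_n$ with $n\ge6$, and with high probability for $G(n,p)$ when $np-\log n\to\infty$. It constructs a $3$-fair nonadaptive adversary on stars. It also gives $1$-fair edge adversaries for graphs with a cycle of length at least four, for the other graphs with an even number of edges, and for trees with $4\mid n$.

We borrow several tools from \cite{IMR08}: the reduction to nilpotency, the comparison of traces through increasing trails, the use of a double move of a leaf to reset its neighbor, and the idea of playing the scheduler-luck games of Dolev, Israeli and Moran \cite{DIM95} on small parts of the graph. The effect of the update order on sequential dynamical systems is studied in general in \cite{MM09}, and for linear systems in \cite{CR15}.

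\section{Remarks on fairness}

A {\em round} of a $b$-fair node schedule is a segment of $b(n-1)+1$ steps. Every node moves in every round. Suffixes of a $b$-fair sequence are $b$-fair, and so are its restrictions to subsets of nodes. A periodic sequence is $b$-fair if each element occurs between $1$ and $b$ times in the period.

Our positive results need worst-case fairness. If fairness is only required almost surely, the graph no longer matters.

\begin{proposition}\label{prop:as}
On every $G$, some adaptive node scheduler precludes stabilization and, with probability $1$, schedules every node infinitely often.
\end{proposition}

\begin{proof}
Start from a nonzero configuration. One can enter $\zero$ only by playing an edge $uv$ in the configuration $\{u,v\}$. In such a configuration, schedule a third node adjacent to $u$ or $v$ until it plays one of them. This takes a geometric number of steps and produces three $1$'s. In all other configurations, schedule the next node of a fixed cyclic order. \qed
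\end{proof}

\section{The exact power of edge schedulers}

For a forest $T$ let $I(T;t)=\sum_k i_kt^k$, where $i_k$ counts the independent sets of size $k$. Call $T$ {\em even} if $I(T;t)\equiv1\pmod2$.

\begin{theorem}\label{thm:edge}
\begin{enumerate}
\item If $G$ is an even tree, every $1$-fair edge scheduler stabilizes every configuration within $n$ periods.
\item If $G$ is a tree that is not even, every $1$-fair edge scheduler precludes stabilization.
\item If $G$ contains a cycle, some $1$-fair edge scheduler precludes stabilization.
\end{enumerate}
\end{theorem}

We first express the characteristic polynomial of one period as a sum over families of cycles. We then treat trees, long cycles and triangles in turn. All computations are in characteristic $2$.

Let $\Delta_{uv}$ be the matrix with a single $1$ in position $(u,v)$. Playing $e=uv$ multiplies the configuration by $A_e=I+\Delta_{uv}+\Delta_{vu}$. For an ordering $\pi=(e_1,\dots,e_m)$ of $E$ put
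\[
M_\pi=A_{e_m}\cdots A_{e_1},\qquad \chi_\pi(t)=\det(I+tM_\pi)\in\FF[t].
\]
Repeating $\pi$ stabilizes every configuration if and only if $M_\pi$ is nilpotent, that is, if and only if $\chi_\pi=1$. In that case $M_\pi^n=0$ and $\operatorname{tr}M_\pi=0$.

Define a weighted digraph $D_\pi$ whose vertices are the edges of $G$. For each node $v$, let $f_1,\dots,f_d$ be the edges at $v$ in the order $\pi$, and add the directed cycle
\[
C_v:\quad f_1\to f_2\to\dots\to f_d\to f_1.
\]
Its last arc has weight $t$ and the others have weight $1$. If $d=1$, then $C_v$ is a loop. A {\em cycle family} is a set, possibly empty, of vertex-disjoint simple directed cycles. Its weight is the product of the weights of its arcs.

\begin{lemma}\label{lem:det}
$\chi_\pi$ is the sum of the weights of the cycle families of $D_\pi$.
\end{lemma}

\begin{proof}
Start a period in configuration $x$, and let $y_e$ be the label written when $e$ is played. Each endpoint $v$ of $e$ contributes $x_v$ to $y_e$ if $e$ is the first edge at $v$. Otherwise it contributes $y_f$, where $f$ is the preceding edge at $v$. Thus $y=Ly+Sx$ and $M_\pi x=Ry$, where $L$ records the arcs of weight $1$, $S$ records the first edge at each node, and $R$ records the last. Since $L$ is strictly triangular, the identity $\det(I+XY)=\det(I+YX)$ gives
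\[
\chi_\pi=\det\bigl(I+tR(I+L)^{-1}S\bigr)=\det(I+L+tSR).
\]
The matrix $L+tSR$ is the transposed weighted adjacency matrix of $D_\pi$. Now apply the classical expansion of a determinant over cycle decompositions. \qed
\end{proof}

\begin{lemma}\label{lem:tree}
If $G$ is a tree, then $\chi_\pi(t)=I(G;t)\bmod 2$ for every $\pi$.
\end{lemma}

\begin{proof}
Suppose a simple cycle of $D_\pi$ leaves $e=uv$ by an arc of $C_v$ that is not a loop. It enters the edge set of the component of $v$ in $G-e$. The only arc leaving this set is the arc of $C_v$ into $e$. So the cycle also enters $e$ along $C_v$. It follows that the $C_v$ are the only simple cycles. Each has weight $t$, and for $u\ne v$ the cycles $C_u,C_v$ are disjoint exactly when $u$ and $v$ are nonadjacent. \qed
\end{proof}

The next lemma is stated in \cite{IMR08}. We give a separate proof, because the passage from a subgraph to $G$ in that paper overlooks some increasing cycles that leave the subgraph.

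\begin{lemma}\label{lem:long}
If $\operatorname{tr}M_\pi$ does not depend on $\pi$, then $G$ has no cycle of length at least four.
\end{lemma}

\begin{proof}
Take any path $u,w,v$, and let $G'$ be $G$ without the edges $e=uw$ and $f=wv$. Let $M$ be the matrix of any ordering of $E(G')$. Since $A_eA_f+A_fA_e=\Delta_{uv}+\Delta_{vu}$, equality of the traces of $MA_eA_f$ and $MA_fA_e$ gives $M_{uv}+M_{vu}=0$. Expanding the product $M$ shows that this sum counts, modulo $2$, the trails from $u$ to $v$ or from $v$ to $u$ whose edges appear in increasing order.

Put $X=N(u)\setminus\{v,w\}$ and $Y=N(v)\setminus\{u,w\}$. Call an edge {\em inner} if it avoids $u$ and $v$, and let $F$ be any list of distinct inner edges. Order $E(G')$ as follows: the edges from $u$ to $X$, then $F$, then the edges from $v$ to $Y$, then $uv$ if present, then the other inner edges.

The edge $uv$ gives one trail in each direction, and these cancel. Every other trail being counted goes from $u$ to $X$, follows a possibly empty increasing trail in $F$ to $Y$, and then goes to $v$. Hence $|X\cap Y|+\tau(F)$ is even, where $\tau(F)$ counts the nonempty increasing trails in $F$ from $X$ to $Y$. Taking $F$ to be empty, a single edge, or a path listed in order, we obtain:
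\begin{description}
\item[(a)] $u$ and $v$ have an odd number of common neighbors in $G$.
\item[(b)] If $yz$ is an inner edge with $y\in X$ and $z\in Y$, then $z\in X$ and $y\in Y$.
\item[(c)] No path of two or more inner edges leads from $X$ to $Y$ with all its internal nodes outside $X\cup Y$.
\end{description}
These statements hold for every path $u,w,v$.

Suppose $u,w,v,z,y$ is a $5$-cycle. By (b) it has the chords $uz$ and $vy$, and by rotating the cycle it has all five chords. Then the path $y,w,z$ contradicts (c).

Suppose there is a longer cycle. Take a shortest cycle of length at least five, and write it as $u,w,v,y_k,\dots,y_0$, so that $k\ge2$. An edge from $u$ or $v$ to $y_i$ with $0<i<k$ would give a shorter cycle of length at least five. So the path $y_0,\dots,y_k$ contradicts (c).

Finally, suppose $u,w,v,z$ is a $4$-cycle. By (a), $u,v$ have a third common neighbor $w'$, and $w,z$ have a third common neighbor $u'$. If $u'=w'$, then $u,w',w,v,z$ is a $5$-cycle. Otherwise $u,w',v,w,u',z$ is a $6$-cycle. Both have been excluded. \qed
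\end{proof}

\begin{lemma}\label{lem:tri}
If $G$ has a triangle but no longer cycle, then $\chi_\pi\ne1$ for some $\pi$.
\end{lemma}

\begin{proof}
Let the triangle have edges $e_1=uv$, $e_2=vw$, $e_3=wu$, scheduled in this order. The digraph of the triangle alone has five simple cycles, any two of which meet:
\begin{itemize}
\item $C_u,C_v,C_w$, each of weight $t$;
\item the {\em forward} cycle $e_1\to e_2\to e_3\to e_1$, of weight $t$;
\item the {\em backward} cycle $e_1\to e_3\to e_2\to e_1$, of weight $t^2$.
\end{itemize}
Each of $C_u,C_v,C_w$ has one forward and one backward arc.

As $G$ has no longer cycle, deleting $e_1,e_2,e_3$ leaves three components $G_u,G_v,G_w$. For $z\in\{u,v,w\}$ fix an ordering of $E(G_z)$ that begins with its edges $f_1,\dots,f_d$ at $z$. We schedule $E(G_z)$ as one block. In $D_\pi$ this block has a single entering arc, into $f_1$, and a single leaving arc, from $f_d$. It thus replaces one of the two arcs of $C_z$ in the digraph of the triangle, and the weights of the entering and leaving arcs multiply to the weight of that arc.

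For $S\subseteq\{u,v,w\}$ let $\pi_S$ be an ordering in which $G_z$ replaces the forward arc if $z\in S$ and the backward arc otherwise. The required positions are:
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $G_u$ & $G_v$ & $G_w$\\ \hline
forward & after $e_3$ & between $e_1,e_2$ & between $e_2,e_3$\\
backward & between $e_1,e_2$ & after $e_3$ & after $e_3$\\ \hline
\end{tabular}
\end{center}

Let $Q_z$ be the total weight of the cycle families inside the block $E(G_z)$. Let $P_z$ be the total weight, inside the block, of the pairs formed by a simple path from $f_1$ to $f_d$ and a cycle family disjoint from it. For an empty block put $P_z=Q_z=1$. These polynomials do not depend on $S$.

Arcs of weight $1$ go forward in the ordering. So every cycle has weight divisible by $t$, and $f_1\to\dots\to f_d$ is the only path of weight $1$ from $f_1$ to $f_d$. Therefore $r_z=P_z/Q_z$ is a power series in $\FF[[t]]$ with constant term $1$.

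Write $Q=Q_uQ_vQ_w$. A cycle family has at most one cycle meeting $\{e_1,e_2,e_3\}$, so Lemma~\ref{lem:det} gives
\[
\chi_{\pi_S}=Q\Bigl(1+t(r_u+r_v+r_w)+t\prod_{z\in S}r_z+t^2\prod_{z\notin S}r_z\Bigr).
\]
Suppose this equals $1$ for all $S$. Adding the equations for $S=\emptyset$ and $S=\{z\}$ yields
\[
Q\,t\,(1+r_z)\bigl(1+t\,r_ur_vr_w/r_z\bigr)=0.
\]
The first and last factors have constant term $1$, so $r_z=1$ for each $z$. But then $\chi_{\pi_S}=Q\,(1+t^2)$, which is not $1$ because $Q$ is a polynomial. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:edge}.}
Parts (i) and (ii) follow from Lemma~\ref{lem:tree}. If every $M_\pi$ is nilpotent, then all traces vanish, and Lemmas~\ref{lem:long} and~\ref{lem:tri} show that $G$ has no cycle. This proves (iii). \qed

\medskip
The example $L_6$ was found by computer in \cite{IMR08}. It is explained by $I(L_6;t)=1+6t+10t^2+4t^3$. There are many more even trees, and no list of forbidden subtrees describes them.

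\begin{proposition}
\begin{enumerate}
\item $L_n$ is even if and only if $n+2$ is a power of two.
\item An even tree on $n$ nodes exists if and only if $n\equiv2\pmod4$.
\item Every tree is a subtree of an even tree.
\end{enumerate}
\end{proposition}

\begin{proof}
Given a tree $T$ and a node $r$, form $T^*$ from two copies of $T$ by joining the two copies of $r$. Exchanging the copies pairs up the independent sets that contain a copy of $r$. Hence $I(T^*;t)\equiv I(T-r;t)^2$, and $T^*$ is even exactly when $T-r$ is.

For (i), this shows that $L_{2j+2}$ is even exactly when $L_j$ is. The empty path is even, and paths of odd order are not. For (ii), the numbers $i_1=n$ and $i_2=\binom{n-1}{2}$ are both even only if $n\equiv2\pmod4$. Conversely, if $T-r$ consists of $k$ disjoint edges, then $T^*$ is even and has $4k+2$ nodes. For (iii), enlarge each component of $T-r$ to an even tree by induction, and then double. \qed
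\end{proof}

\section{Thresholds for nonadaptive node schedulers}

\begin{theorem}\label{thm:na}
\[
\bna(G)=\begin{cases}
2 & \text{if }\sigma(G)\ge2,\\
3 & \text{if }\sigma(G)=1\text{ and $G$ has a cherry},\\
4 & \text{if }\sigma(G)=1\text{ and $G$ has no cherry},\\
\infty & \text{if }\sigma(G)=0.
\end{cases}
\]
If $b=\bna(G)$ is finite, a periodic $b$-fair schedule precludes stabilization.
\end{theorem}

The proof has three parts:
\begin{enumerate}
\item explicit schedules for the upper bounds;
\item a way of choosing partners that enlarges a cooperating region piece by piece, and that also works against adaptive schedulers;
\item an analysis of a single cherry when the schedule is known in advance.
\end{enumerate}

\begin{lemma}\label{lem:upper}
A periodic $b$-fair node schedule precludes stabilization in each of these cases: $\sigma(G)\ge1$ and $b=4$; $\sigma(G)\ge2$ and $b=2$; $G$ has a cherry and $b=3$.
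\end{lemma}

\begin{proof}
Let $v$ attain the maximum in $\sigma(G)\ge1$, and let $u_1,\dots,u_d$ be its neighbors. Choose leaves $w_i,w_i'\ne v$ adjacent to $u_i$, distinct if $\sigma(G)\ge2$ and equal otherwise. Start from $\{v\}$ and repeat
\[
v\ \ w_1w_1\cdots w_dw_d\ \ u_1w_1'w_1'\cdots u_dw_d'w_d'\ \ \rho,
\]
where $\rho$ lists each remaining node once.

The move of $v$ gives $\{v,u_i\}$ for some $i$. The pair $w_iw_i$ restores $\{v\}$, and the pairs $w_jw_j$ with $j\ne i$ do nothing. The move of $u_i$ gives $\{v\}$ or $\{v,u_i\}$, and $w_i'w_i'$ restores $\{v\}$. No node of $\rho$ is adjacent to $v$, so $\rho$ does nothing. Each node occurs at most four times per period, and at most twice if $\sigma(G)\ge2$.

Now let $p,q$ be leaves adjacent to $c$, and let $\rho$ list the other nodes. Start from $\{p\}$ and repeat
\[
\rho\,c\ qqpqp\ \ \rho\,c\ ppqpq .
\]
After $\rho\,c$ the configuration is $\{p\}$ or $\{p,c\}$, and $qq$ makes it $\{p\}$. The moves $p,q,p$ then give $\{p,c\}$, $\{p,c,q\}$, $\{q\}$. Symmetrically, the second half returns to $\{p\}$.

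A segment omitting $c$ or a node of $\rho$ meets at most one of the five-letter words, and contains each node other than $p,q$ at most once. A segment omitting $p$ is a factor of $q\,\rho\,c\,qq$, and symmetrically for $q$. So the schedule is $3$-fair. \qed
\end{proof}

For the lower bounds we use the scheduler-luck game. The scheduler names the nodes in a $b$-fair order. The second player, {\em Luck}, chooses their partners and wins on reaching $\zero$.

\begin{lemma}[cf.\ \cite{DIM95}]\label{lem:luck}
Suppose that Luck can win within $T$ steps from every configuration. Then every $b$-fair adaptive node scheduler leads to stabilization with probability $1$. If Luck needs to see the schedule in advance, the conclusion holds for nonadaptive schedulers.
\end{lemma}

\begin{proof}
Given the past, the next $T$ random partners agree with Luck's strategy with probability at least $n^{-T}$. So the system survives $kT$ steps with probability at most $(1-n^{-T})^k$. \qed
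\end{proof}

Luck cannot stop any node from moving. It therefore has to provide harmless partners both for the nodes it has already treated and for those it has not.

Call $Z\subseteq V$ {\em settled} if all its labels are $0$ and neither $G[Z]$ nor $G[R]$ has an isolated node, where $R=V\setminus Z$. The empty set is settled. A {\em piece} is a set $P\subseteq R$ of at least two nodes such that $G[P]$ is connected and $G[R\setminus P]$ has no isolated node.

While treating $P$, Luck gives nodes of $Z$ partners in $Z$, and nodes of $R\setminus P$ partners in $R\setminus P$. A node of $P$ has an {\em exit} if it has a neighbor in $Z$. If such a node has label $0$, it can {\em pass} by playing that neighbor, which changes nothing. All other moves of nodes of $P$ will use partners in $P$. Once $P$ is {\em cleared}, meaning that all its labels are $0$, the set $Z\cup P$ is settled.

\begin{lemma}\label{lem:clear}
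Without seeing the schedule in advance, Luck clears a piece $P$ within $4|P|$ rounds in each of these cases:
\begin{enumerate}
\item $P$ is an edge.
\item $P$ is a triangle, and one of its nodes has an exit.
\item $P$ consists of a center $u$ and some of its neighbors, called tips, and every tip has an exit.
\item $P$ is as in (iii), except that one tip $w$ has no exit, and $b\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two nodes play each other. Within one round the edge is played twice.

(ii) Let $P=\{v,y,z\}$, where $v$ has an exit. While $x_v=1$, let $y$ and $z$ play $v$, and let $v$ play $y$. Such a play either sets $x_v=0$ or changes one of $x_y,x_z$ from $0$ to $1$. So $x_v=0$ after at most three plays, hence within one round. From then on $v$ passes, and $yz$ is cleared as in (i).

(iii) and (iv). Call a tip {\em live} if it has an exit and label $1$. Tips with an exit and label $0$ pass. As long as a live tip exists, live tips play $u$, and $u$ plays a live tip. Call these plays {\em attempts}. In case (iv), $w$ always plays $u$.

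An attempt made when $x_u=1$ succeeds: the tip gets label $0$. An attempt made when $x_u=0$ fails, and only sets $x_u=1$. No tip becomes live, so the number of live tips drops with each success.

If no attempt succeeds during a round, the round contains at least two attempts. In case (iii) a failure is always followed by a success, so every round contains a success.

In case (iv), suppose that four rounds pass without a success. Between two consecutive attempts, moves of $w$ must bring $x_u$ from $1$ to $0$, and this leaves $x_w=0$. So each attempt after the first leaves $(x_u,x_w)=(1,0)$. A single move of $w$ turns this into $(1,1)$, so $w$ must move at least twice before the next attempt.

Fix a live tip $v$. It moves in the second and fourth rounds, and $u$ moves in the third. Thus, after the first round, some two consecutive moves of $v$ have a move of $u$ between them. These three moves are attempts, so $w$ moves at least four times between the two moves of $v$. This contradicts $b\le3$.

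When no live tip remains, clear the edge $uw$ as in (i) while the other tips pass. In case (iii), any tip can serve as $w$. \qed
\end{proof}

\begin{lemma}\label{lem:peel}
Let $G\ne K_3$, let $Z$ be settled, and put $R=V\setminus Z$. Assume that either
\begin{enumerate}
\item $R$ contains no leaf of $G$, or
\item $b\le3$ and no node of $R$ is adjacent to two leaves of $G$.
\end{enumerate}
Then Luck wins within $4|R|$ rounds, without seeing the schedule in advance.
\end{lemma}

\begin{proof}
Both assumptions persist as $R$ shrinks. So it suffices to find a piece covered by Lemma~\ref{lem:clear} whenever $R\ne\emptyset$.

Suppose first that $G[R]$ has a node of degree one, and let $u$ be its neighbor in $R$. Take $u$ as the center, and as tips all its neighbors of degree one in $G[R]$. This set $P$ is a piece: a node isolated in $G[R\setminus P]$ would have $u$ as its only neighbor in $R$, and would be a tip. A tip that is not a leaf of $G$ has an exit. So Lemma~\ref{lem:clear}(iii) or (iv) applies.

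Now suppose that $G[R]$ has minimum degree at least two. An edge of $G[R]$ is a piece unless its endpoints are the only neighbors in $R$ of a third node of $R$. If some edge is a piece, use Lemma~\ref{lem:clear}(i).

Otherwise take an edge $uv$ of $G[R]$ and such a third node $y$. The third node for the edge $yu$ is adjacent to $y$, so it is $v$. Likewise the third node for $yv$ is $u$. Hence $\{u,v,y\}$ is a triangle and a component of $G[R]$. Since $G$ is connected and is not $K_3$, one of its nodes has an exit, and Lemma~\ref{lem:clear}(ii) applies. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
Let $G\ne K_3$. If $G$ has no cherry, then $\bad(G)\ge4$. If $\sigma(G)=0$, then $\bad(G)=\infty$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:peel}(ii) with $Z=\emptyset$, together with Lemma~\ref{lem:luck}.

Let $\sigma(G)=0$. There is no cherry, so the edges at the leaves are disjoint. Let $Z$ be the set of their endpoints. Any $v\notin Z$ has a neighbor $u$ that is adjacent to no leaf other than $v$. Neither $v$ nor $u$ is a leaf, since $v\notin Z$. Thus $u\notin Z$, and $G-Z$ has no isolated node. Luck can therefore clear the edges at the leaves one after another, as pieces. Then $Z$ is settled, and Lemmas~\ref{lem:peel}(i) and~\ref{lem:luck} apply for every $b$. \qed
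\end{proof}

\begin{lemma}\label{lem:cherry}
Let $b=2$, and let a piece consist of two leaves $p,q$ and their neighbor $c$. If Luck sees the schedule in advance, it clears this piece within five rounds.
\end{lemma}

\begin{proof}
Restrict the schedule to $\{p,c,q\}$ and write configurations as $x_px_cx_q$. Luck only decides whether $c$ plays $p$ or $q$. Suppose that no choices reach $000$ in five rounds. Then the next move must be $q$ whenever $110$ is reachable, and must be $p$ whenever $011$ is reachable. The configurations $010$ and $101$ cannot occur after a play. So, after the first round, the configuration just before a move of $c$ is $100$, $001$ or $111$.

The word $s$ between this move of $c$ and the next contains each of $p,q$ at most twice. Up to exchanging $p$ and $q$, the reachable sets follow an initial part of one of these chains:
\begin{align*}
100&\xrightarrow{c}\{100,110\}\xrightarrow{q}\{100,111\}\xrightarrow{q}\{100\}\xrightarrow{p}\{110\},\\
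100&\xrightarrow{c}\{100,110\}\xrightarrow{q}\{100,111\}\xrightarrow{p}\{110,001\}\xrightarrow{q}\{111,011\}\xrightarrow{p}\{001,111\},\\
111&\xrightarrow{c}\{100,001\}\xrightarrow{p}\{110,001\}\xrightarrow{q}\{111,011\}\xrightarrow{p}\{001,111\}\xrightarrow{q}\{011,100\}.
\end{align*}
The word $s$ must end at a set containing neither $110$ nor $011$. This leaves the following possibilities.
\begin{center}
\begin{tabular}{|c|c|}\hline
Configuration before $c$ & Possible words $s$\\ \hline
$100$ & $q,\ qq,\ qpqp$\\
$001$ & $p,\ pp,\ pqpq$\\
$111$ & empty, $pqp,\ qpq$\\ \hline
\end{tabular}
\end{center}

Take the first four moves of $c$ after the first round, separated by words $s_1,s_2,s_3$. The three lists are disjoint, and the words do not depend on Luck's choices. So only one configuration is reachable just before each of the first three of these moves. The only listed words that end in a single configuration are $qq$, from $100$ to $100$, and $pp$, from $001$ to $001$. Hence $s_1cs_2$ is $qqcqq$ or $ppcpp$, contrary to $2$-fairness. \qed
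\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:na}.}
Lemma~\ref{lem:upper} gives the upper bounds, and (F1) gives $\bna(G)\ge2$. In view of Lemma~\ref{lem:lower}, two lower bounds remain.

First let $\sigma(G)=1$ and $b=2$. No node is adjacent to three leaves. Let $Z$ consist of all cherries and their common neighbors. Any $v\notin Z$ has a neighbor $u$ adjacent to at most one leaf other than $v$. If $u$ were a leaf of a cherry, or the common neighbor of one, then $v$ would lie in $Z$. So $G-Z$ has no isolated node. Luck clears the cherries with their neighbors one after another by Lemma~\ref{lem:cherry}, and finishes by Lemma~\ref{lem:peel}(ii). Lemma~\ref{lem:luck} gives $\bna(G)\ge3$.

Now let $G=K_3$, with any $b$. From a configuration with two $1$'s, Luck either wins at the next move or reaches three $1$'s. From three $1$'s, any move leaves a single $1$, say at $v$. Luck then lets the other two nodes play each other until $v$ moves. It chooses for $v$ an edge containing the node scheduled next, and that node plays the same edge again. This reaches $\zero$, so $\bna(K_3)=\infty$. \qed

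\section{Thresholds for adaptive node schedulers}

Adaptivity lowers the threshold only on the triangle and on graphs with a cherry and $\sigma=1$.

\begin{theorem}\label{thm:ad}
\[
\bad(G)=\begin{cases}
2 & \text{if $G=K_3$ or $G$ has a cherry},\\
4 & \text{if $\sigma(G)=1$ and $G$ has no cherry},\\
\infty & \text{if $\sigma(G)=0$ and $G\ne K_3$}.
\end{cases}
\]
If $b=\bad(G)$ is finite, a $b$-fair adaptive scheduler precludes stabilization.
\end{theorem}

\begin{proof}
The cases are exhaustive, since $\sigma(G)\ge2$ forces a cherry. The last two follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower}. By (F1) and (F2), it remains to find a $2$-fair adversary when two leaves $p,q$ have a common neighbor $c$.

Let $\rho$ list the other nodes, and start from $\{p\}$. Schedule $\rho\,c$. The configuration is now $\{p\}$ or $\{p,c\}$. In the first case schedule $p$, which makes it $\{p,c\}$. Then schedule $q,p$, reaching $\{q\}$. Repeat with $p$ and $q$ exchanged.

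The schedule alternates between blocks $\rho\,c\,[p]qp$ and $\rho\,c\,[q]pq$, where the bracketed moves may be absent. A segment omitting $c$ or a node of $\rho$ meets at most one of the words $[p]qp$, $[q]pq$, and contains each node other than $p,q$ at most once. A segment omitting $p$ is a factor of $q\,\rho\,c\,q$, and symmetrically for $q$. So the scheduler is $2$-fair. \qed
\end{proof}

\begin{corollary}
Suppose that $G\ne K_3$ and that no two leaves are joined by a path of two or four edges. Then $G$ stabilizes with probability $1$ under every boundedly fair node scheduler. In particular, this holds for every connected graph of minimum degree at least two other than $K_3$.
\end{corollary}

\begin{proof}
Suppose $v$ attains the maximum in $\sigma(G)\ge1$. If $v$ is a leaf, it lies in a cherry. Otherwise two of its neighbors carry leaves, and these are joined through $v$ by a path of four edges. Hence $\sigma(G)=0$. \qed
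\end{proof}

The random graph theorem of \cite{IMR08} is a special case. If $np-\log n\to\infty$, then $G(n,p)$ is connected with high probability, and the expected number of such pairs of leaves is at most $(n^3p^2+n^5p^4)(1-p)^{2n-5}=o(1)$. The corollary also covers graphs such as $K_{2,m}$, which have no large matching.

\section{Discussion and conclusions}

Together with (F3), our theorems decide, for every connected graph with at least three nodes and every $b$, whether Pavlov dynamics withstands all $b$-fair schedulers of each type considered in \cite{IMR08}. They also show what each property of the scheduler contributes.
\begin{enumerate}
\item {\bf Choice of partners.} An adversary who chooses both players needs only a fixed permutation, except on even trees. One who chooses a single player and is boundedly fair needs leaves in a specific position, except on the triangle.
\item {\bf Amount of fairness.} A graph that withstands all $4$-fair node schedulers withstands all boundedly fair ones, and $L_5$ shows that $4$ cannot be lowered. Almost-sure fairness protects none of these graphs (Proposition~\ref{prop:as}).
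\item {\bf Adaptivity.} The triangle is the only graph on which a boundedly fair adaptive node scheduler can succeed while all boundedly fair nonadaptive ones fail.
\end{enumerate}

For node schedulers our arguments give only very weak bounds on the time to stabilize. We do not settle the question in \cite[Section 7]{IMR08} of whether $O(n\log n)$ steps suffice on the cycle under every $1$-fair node scheduler.

\end{document}
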